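# On the Reward Range That Symmetric Losses Need for Policy Optimization with Noisy Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric losses protect reward modeling against flipped preference labels. Symmetric Preference Optimization (SymPO) builds on this fact, and its policy improvement guarantee rests on the learned reward being rank-preserving. That guarantee lets the reward grow without limit, although rewards are often clipped or assumed bounded. We determine how much of it survives when the rewards of $n$ actions must lie in an interval of length $B=n^\gamma$. For every bounded, monotone, continuous symmetric loss, the risk minimizer correctly orders at least a fraction $\gamma-o(1)$ of the comparisons, weighted by preference margin. This bound is sharp, including its constant. For the sigmoid loss, we construct Bradley–Terry instances on which every exact minimizer strictly reverses a fraction $1-\gamma-o(1)$ of the comparisons, and the resulting policy concentrates on the worst actions. We give matching examples for exact minimizers of the ramp loss and for near-minimizers of every loss in the class. In the worst case, the threshold for beating a random ordering is therefore a range of $n^{1/2+o(1)}$.

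## 1 Introduction

Preference-based policy optimization fits a reward to pairwise comparisons and then tilts a reference policy toward actions of high reward. The reward may be an explicit model, as in reinforcement learning from human feedback (RLHF), or a log-ratio of policies, as in direct preference optimization [2].

Nishimori et al. [1] proposed fitting this reward with a *symmetric loss*, for which $\ell(z)+\ell(-z)$ is constant. Their argument for the resulting method, SymPO, has three steps: label noise does not change the minimizers, the minimizers preserve the true ranking, and a rank-preserving reward improves the policy.

The second step optimizes over all real-valued rewards. The sigmoid risk has no minimizer in that class, since its infimum is approached only as the reward differences diverge. On the other hand, the MNIST experiment in [1] clips the reward to $[-20,20]$, and finite-sample analyses of noisy preferences assume bounded rewards [5]. We therefore ask how large a range the second step needs.

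Separating every pair of $n$ actions by a constant takes a range of order $n$. One might hope that a much smaller range suffices to order *most* pairs, since even $[0,1]$ contains a perfectly ranked reward. We show that it does not. For the sigmoid loss with range $B\le n$, the worst-case accuracy of the risk minimizer is

$$\frac{\log B}{\log n}+o(1)\qquad(B\to\infty).$$

The failure occurs with a tabular reward, infinite data and exact optimization.

**Related Work.** The noise tolerance of symmetric losses is studied in [3, 4]. Classification calibration is known to be insufficient for ranking with convex losses [6, 7]. For restricted classes, Mao et al. [8] and Mohri and Zhong [9] show that consistency bounds are vacuous when the class can barely separate some pair of responses. The positive results of [9] either separate all responses by a fixed margin, which takes a range linear in $n$, or contain a margin approximation term. Ge et al. [10] and Hollender and Kraiczy [11] make exact minimizers of convex losses misorder a pair of nearly identical candidates in parametric models, and [11] interprets a norm constraint as a limited budget. In our setting, any one pair can be separated by the whole range, and we find the exact asymptotic fraction of comparisons that is lost.

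Our example draws on work on the maximum acyclic subgraph problem. Charikar et al. [12] constructed acyclic digraphs in which every cut is nearly balanced, and Guruswami et al. [13] used them to defeat orderings with few levels. We take from them the idea of spreading comparisons over all distance scales. The Fourier expansion of the sign matrix that we use underlies Mathias's computation of its Schur multiplier norm [14]. These tools bound the *value* of an objective. A small value does not imply a wrong ranking, and our main work is to determine the order that the minimizers produce.

**Contributions.** 1) We prove an accuracy guarantee of $\log B/\log n-o(1)$ for bounded monotone symmetric losses. The logistic loss has no such guarantee under noise. 2) We show that the guarantee cannot be improved for exact minimizers of the sigmoid and ramp losses, the two losses used for language models in [1]. For the sigmoid loss, policy improvement fails as well. 3) We show that no other loss in the class has a better guarantee that tolerates vanishing optimization error.

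## 2 Preliminaries

Sec. 2.1 describes the learning problem. Sec. 2.2 rewrites it as an optimization problem on a weighted acyclic graph.

### 2.1 Reward Modeling and Policy Optimization

The actions are $\mathcal A=\{1,\dots,n\}$, numbered so that the true reward $r_{\rm true}$ is strictly increasing. A pair is drawn from a distribution $p(a,a')$ and receives the label $y=+1$ with probability $p(a\succ a')=1-p(a'\succ a)$. Positive and negative labels are then flipped with probabilities $\varepsilon_{\rm p},\varepsilon_{\rm n}\in[0,1/2)$, giving $\tilde y$. The noisy risk of a reward $r$ is

$$\tilde R_\ell(r)=\mathbb E\big[\ell\big(\tilde y\,(r(a)-r(a'))\big)\big].$$

A *minimizer* means a global minimizer of $\tilde R_\ell$ over $[0,B]^{\mathcal A}$. The KL-regularized policy of a reward is $\pi_r(a)\propto\pi_{\rm ref}(a)e^{r(a)/\beta}$. The same policies arise from minimizing the SymPO objective over policies whose implicit reward $\beta\log(\pi/\pi_{\rm ref})$ has range at most $B$. Our results thus cover both RLHF and offline preference optimization.

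**Assumptions.** An *instance* is a problem that satisfies the following two conditions.

**Assumption 1 (Consistent preferences).** $p(a\succ a')>1/2$ whenever $a>a'$.

**Assumption 2 (Coverage and random presentation order).** $p(a,a')=p(a',a)>0$ for all $a,a'$.

The first holds in the Bradley–Terry (BT) model, where $p(a\succ a')=1/(1+e^{r_{\rm true}(a')-r_{\rm true}(a)})$. The symmetry in the second makes the effect of unequal flip rates cancel.

### 2.2 Symmetric Risk and Reward Accuracy

**Definition 1 (Admissible loss).** A loss is *admissible* if it is continuous and nonincreasing, $\ell(z)+\ell(-z)=1$, and $\ell(z)\to0$ as $z\to\infty$. We write $\psi=1-2\ell$.

Up to a positive affine change, these are all the bounded, nonconstant, continuous, nonincreasing symmetric losses. The sigmoid loss has $\psi(z)=\tanh(z/2)$, and the ramp loss has $\psi(z)=\max(-1,\min(1,z))$. Using the steeper loss $\ell(\lambda z)$ amounts to replacing $B$ by $\lambda B$.

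For $a>a'$, define the comparison weight

$$w(a,a')=\frac{2\,p(a,a')\,\big(2p(a\succ a')-1\big)}{Z},$$

where $Z$ makes the weights sum to one. Writing $\Delta=r(a)-r(a')$ for $(a,a')\sim w$, we set

$$V(r)=\mathbb E_w[\psi(\Delta)],\qquad \mathrm{Acc}(r)=\mathbb P_w(\Delta>0),\qquad \mathrm{Rev}(r)=\mathbb P_w(\Delta<0).$$

A reward is rank-preserving in the sense of [1] exactly when $\mathrm{Acc}(r)=1$. For deterministic preferences, $\mathrm{Acc}$ is the usual reward accuracy on pairs of distinct actions. In general, $Z(1-\mathrm{Acc}(r))$ is the excess clean 0–1 risk of a reward without ties. A random ordering has expected accuracy $1/2$.

The noise model gives

$$\mathbb E[\tilde y\mid a,a']=(1-\varepsilon_{\rm p}-\varepsilon_{\rm n})(2p(a\succ a')-1)+\varepsilon_{\rm n}-\varepsilon_{\rm p}.$$

Since $\psi$ is odd and $p(a,a')$ is symmetric, it follows that

$$\tilde R_\ell(r)=\tfrac12-\tfrac12(1-\varepsilon_{\rm p}-\varepsilon_{\rm n})\,Z\,V(r).$$

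The minimizers are therefore the maximizers of $V$ on $[0,B]^{\mathcal A}$. We denote the maximum by $V_B^*$.

**Remark 1 (Realizing the weights).** Fix any preference model satisfying Assumption 1. Every positive probability vector $w$ is realized by taking $p(a,a')=p(a',a)\propto w(a,a')/(2p(a\succ a')-1)$ for $a>a'$, with any positive mass on the diagonal. We may therefore specify an example by $w$ alone. It then applies at all noise rates, to deterministic preferences, and to the BT model with $r_{\rm true}(a)=a/n$. In the last case, the true reward itself lies in $[0,B]^{\mathcal A}$.

## 3 Bounded Reward and Symmetric Loss

Since $\psi(z)\le\mathbf 1\{z>0\}$, every reward satisfies

$$\mathrm{Acc}(r)\ge V(r).\tag{1}$$

Without a bound on the reward, $V(\lambda r_{\rm true})\to1$ as $\lambda\to\infty$. Every minimizing sequence is then eventually rank-preserving, which confirms the conclusion of [1] for admissible losses in our setting. With a bound, the following guarantee remains.

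**Theorem 1 (Accuracy guaranteed by a bounded reward).** For each admissible loss, there is a function $\epsilon_\ell(B)\to0$ as $B\to\infty$ with the following property. For every $n\ge B$, every instance with at most $n$ actions, and every $r\in[0,B]^{\mathcal A}$,

$$\mathrm{Acc}(r)\ \ge\ \frac{\log B}{\log n}-\epsilon_\ell(B)-\big(V_B^*-V(r)\big).$$

The proof is in App. A.1. It writes the rank of an action in a suitable base and stores a random subset of the digits in the reward. A comparison is resolved if its first differing digit is stored. Random offsets make the remaining comparisons nearly neutral on average.

Classification calibration alone does not give this guarantee.

**Proposition 1 (No guarantee for the logistic loss).** Let $\varepsilon_{\rm p}=\varepsilon_{\rm n}=\varepsilon\in(0,1/2)$ and $B>3\log\frac{1-\varepsilon}{\varepsilon}$. For every $n\ge6$, there is an instance on which every minimizer of the logistic risk has accuracy $O_\varepsilon(1/n)$. The same holds for unbounded rewards.

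This is a quantitative form of the inconsistency found in [6], and its short proof is in App. A.2. The noisy preferences in that example themselves satisfy Assumption 1. Hence Theorem 2 of [1], which is stated for all calibrated losses, needs a restriction on the loss.

## 4 Theoretical Analysis of the Worst Case

We now show that Theorem 1 is sharp. Sec. 4.1 treats the sigmoid loss, and Sec. 4.2 treats the other admissible losses.

### 4.1 Rank Reversal and Failure of Policy Improvement

**Theorem 2 (Exact minimizers of the sigmoid risk).** Fix $\gamma,\alpha\in(0,1)$ and $\beta>0$. For all sufficiently large $B$, there are positive weights $w$ on $n\le B^{1/\gamma}$ actions such that every minimizer $r$ of the sigmoid risk satisfies both of the following.

1. $\mathrm{Rev}(r)\ge1-\gamma-\alpha$.
2. For uniform $\pi_{\rm ref}$, the policy $\pi_r$ puts mass at least $1-\alpha$ on the worst $\alpha n$ actions.

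For example, take the BT model with $r_{\rm true}(a)=a/n$. The reference policy earns more than $1/2$, while the learned policy earns at most $2\alpha$.

**Proof Sketch on Theorem 2.** We divide the actions into about $B$ consecutive blocks and give each comparison a weight roughly inverse to its rank distance. Comparisons between blocks then carry about a fraction $\gamma$ of the weight. We make those inside blocks slightly lighter.

A Fourier expansion turns $V$ into a quadratic form. Its spectrum shows that a minimizer spends its range on separating the blocks and is nearly constant inside almost all of them.

Inside a block, we let the comparison frequency decrease slowly with rank. Each action is then compared slightly more often with worse actions than with better ones, which pushes its reward up. This push is stronger for worse actions, so there is a stationary point at which most of the block is reversed. The quadratic form also shows that this point is the unique global optimum of the block. The full proof is in App. A.3 and A.4.

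### 4.2 Other Symmetric Losses

**Theorem 3 (Ramp loss and general admissible losses).** Fix $\gamma,\alpha\in(0,1)$.

1. For all large odd integers $B$, there are positive weights on at most $B^{1/\gamma}$ actions such that every minimizer of the ramp risk has $\mathbb P_w(\Delta=0)\ge1-\gamma-\alpha$.
2. For every admissible loss and all large $B$, there are positive weights on at most $B^{1/\gamma}$ actions and a reward $r\in[0,B]^{\mathcal A}$ with $V(r)\ge V_B^*-o(1)$ and $\mathrm{Rev}(r)\ge1-\gamma-\alpha$.

The proof is in App. A.5. Combining the three theorems gives the exact limit.

**Corollary 1 (Worst-case accuracy).** Fix $\gamma\in(0,1)$. For the sigmoid loss, the infimum of $\mathrm{Acc}(r)$ over all instances with at most $B^{1/\gamma}$ actions and all their minimizers tends to $\gamma$ as $B\to\infty$. The same holds for the ramp loss along odd integers $B$.

*Table 1: Limiting worst-case accuracy under noise when $B=n^\gamma$.*

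| Loss | Rewards considered | Accuracy | Remaining comparisons |
|---|---|---|---|
| Logistic | exact minimizers | $0$ | reversed |
| Sigmoid | exact minimizers | $\gamma$ | reversed |
| Ramp | exact minimizers | $\gamma$ | tied |
| Any admissible | near-minimizers | $\gamma$ | reversed |

## 5 Concluding Remarks

We measured how the rank preservation behind SymPO depends on the range of the reward. A range of $n^\gamma$ guarantees accuracy $\gamma$ and, in the worst case, no more. A finite-sample extension of [1] over bounded rewards must therefore allow a range polynomial in the number of actions or restrict how pairs are sampled.

**Limitations and Future Work.** Our examples often compare actions of similar quality, so they do not address pairs drawn independently from one policy. The reversals in Theorem 2 are strict, but the reversed reward differences tend to zero. The policy statement comes from a separate group of actions that is rarely compared with the rest, which Assumption 2 permits. Finally, for admissible losses other than sigmoid and ramp, our matching example concerns near-minimizers. The case of their exact minimizers remains open.

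## A Proofs

All asymptotics are as $B\to\infty$. Logarithms are natural, $\mathrm i=\sqrt{-1}$, and $\operatorname{sgn}0=0$.

### A.1 Accuracy Guarantee

**Proof of Theorem 1.** By (1), it suffices to show that $V_B^*\ge\log B/\log n-o(1)$. Set

$$T=\lceil\log B\rceil,\quad K=\lceil e^{\sqrt{\log B}}\rceil,\quad M=(T+1)K,\quad D=\Big\lceil\frac{\log n}{\log K}\Big\rceil,\quad s=\Big\lfloor\frac{\log(B/T)}{\log M}\Big\rfloor.$$

Then $s\le D$ and $s/D=(1-o(1))\log B/\log n$, uniformly in $n\ge B$.

Write $a-1$ in base $K$ as $a_1\dots a_D$, most significant digit first. For each digit string $x$ of length less than $D$, draw an independent uniform offset $\xi_x\in\{0,\dots,TK-1\}$. Independently, select a uniformly random set of positions $t_1<\dots<t_s$. Define

$$r(a)=T\sum_{j=1}^sM^{s-j}\big(a_{t_j}+\xi_{a_1\dots a_{t_j-1}}\big).$$

Each bracket is a valid base-$M$ digit, so $0\le r(a)\le TM^s\le B$.

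Fix $a>a'$, let $t$ be their first differing position, and condition on the selected positions. The brackets at positions before $t$ agree. There are three cases.

- If $t$ is selected, the offsets at $t$ agree and $a_t>a'_t$. Hence $\Delta\ge T$.
- If no position at or after $t$ is selected, then $\Delta=0$.
- Otherwise, the offsets $\xi,\xi'$ at the first selected position after $t$ are independent. With probability at least $1/2-1/T$ we have $\xi-\xi'\ge K$, and then $\Delta\ge T$. Hence $\mathbb E\psi(\Delta)\ge(\frac12-\frac1T)\psi(T)-(\frac12+\frac1T)=-o(1)$.

The first case has probability $s/D$, so $\mathbb E\psi(\Delta)\ge s/D-o(1)$ for every pair. Averaging over $w$ gives $V_B^*\ge\mathbb EV(r)\ge s/D-o(1)$. ∎

### A.2 Logistic Loss

**Proof of Proposition 1.** Take deterministic preferences. Up to a positive affine change, the risk is $\mathbb E_w\bar\ell(\Delta)$, where

$$\bar\ell(z)=(1-\varepsilon)\log(1+e^{-z})+\varepsilon\log(1+e^z).$$

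This function is strictly convex and coercive, with minimum at $z_0=\log\frac{1-\varepsilon}{\varepsilon}$.

Let $r(1)=0$. Let $r(a+1)-r(a)$ equal $3z_0/4$ for $a\le4$ and $-z_0/(n-5)$ for $a\ge5$. Then $r(n)=2z_0$, and $r$ has range $3z_0$. Give the pairs $(a+1,a)$ and the pair $(n,1)$ weights proportional to $1/|\bar\ell'(\Delta)|$.

The products $w\bar\ell'(\Delta)$ equal one negative constant along the path and its opposite on $(n,1)$. The gradient therefore telescopes to zero, so $r$ is the unique minimizer up to a shift. All $n$ weights have the same order, and only five of the pairs are correctly ordered.

The minimizer modulo shifts depends continuously on the weights. Adding a sufficiently small weight to every pair thus preserves these signs and keeps the range below $B$. ∎

### A.3 The Hard Instance

Fix $\gamma$ and put $\delta=\alpha/10$. Positive constants $c,C$ and implied constants may depend on $\gamma$ and $\delta$. Let $k$ be an even integer with $\log k\sim\log B$, to be specified in each application. Put

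$$m=\lfloor B^{1/\gamma}/(2k)\rfloor,\qquad N=km,\qquad L=\lfloor m/\log^2B\rfloor,\qquad \eta=L/m.$$

Thus $\eta\sim\log^{-2}B$ and $\log L\sim(1/\gamma-1)\log B$.

The actions are the pairs $(b,i)$ with $0\le b<k$ and $1\le i\le m$, in lexicographic order. We call $b$ the *block*. Define

$$G_{bb'}=\begin{cases}\dfrac{2}{k\sin(\pi(b-b')/k)}&\text{if }b-b'\text{ is odd},\\[2mm]0&\text{otherwise.}\end{cases}$$

Fix a smooth $\phi:\mathbb R\to[0,1-\delta]$ that vanishes outside $(0,1)$ and equals $(1-\delta)e^{-\delta x}$ on $[\delta,1-\delta]$. Write $\phi_i=\phi(i/m)$ for every integer $i$, and define

$$h(0)=0,\qquad h(d)=\frac{(1-|d|/L)_+}{\pi d}\quad(d\ne0),\qquad F_{ij}=\phi_i\phi_jh(i-j),\qquad g_i=\sum_jF_{ij}.$$

The matrix

$$W_{(b,i),(b',j)}=G_{bb'}/m+\mathbf 1\{b=b'\}F_{ij}$$

is antisymmetric and satisfies $W_{aa'}\ge0$ for $a>a'$. We take $w(a,a')\propto W_{aa'}$, and remove the zero weights at the end of each proof. Writing $r_a=r(a)$, we see that $V$ is proportional to

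$$S(r)=\sum_{a>a'}W_{aa'}\psi(r_a-r_{a'})=\frac12\sum_{a,a'}W_{aa'}\psi(r_a-r_{a'}).$$

Let $\mathcal I=[2\delta m,(1-2\delta)m]\cap\mathbb Z$. A pair is *inner* if its actions lie in the same block and both have index in $\mathcal I$. We will repeatedly use the identity

$$\sum_{j=1}^J\sin((2j-1)x)=\frac{\sin^2(Jx)}{\sin x}.\tag{2}$$

**Lemma 1 (Properties of the weights).**

(a) The matrix $\mathrm iG$ is Hermitian and unitary. It fixes the vector $(e^{\mathrm i\pi qb/k})_b$ for each odd $q\in(0,k)$. Also, $\|F\|\le1-\delta$ in operator norm.

(b) There is a constant $C_1$ with $|g_i|\le C_1\eta$ and $|g_{i+1}-g_i|\le C_1\eta/m$. If $i,i+1\in\mathcal I$, then $g_{i+1}-g_i\le-c\eta/m$.

(c) The absolute row sums of $W$ are $O(\log B)$. Pairs in different blocks have total $W$-weight $(1+o(1))\frac N\pi\log B$. Inner pairs carry at least a fraction $1-\gamma-8\delta-o(1)$ of the total weight.

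*Proof.* (a) The $k$ vectors $f_q=k^{-1/2}(e^{\mathrm i\pi qb/k})_b$, for odd $q$ with $|q|<k$, are orthonormal. By (2) with $J=k/2$, we have $\mathrm iG=\sum_q\operatorname{sgn}(q)f_qf_q^*$.

The symbol $\sum_dh(d)e^{\mathrm id\theta}$ is a Fejér mean of the function $\mathrm i(1-\theta/\pi)$ on $(0,2\pi)$, so its modulus is at most one. Hence the Toeplitz matrix $(h(i-j))$ has norm at most one, and $\|F\|\le(1-\delta)^2$.

(b) We have

$$g_i=\phi_i\sum_{d=1}^Lh(d)(\phi_{i-d}-\phi_{i+d}).$$

The last bracket is $O(d/m)$, and its increment in $i$ is $O(d/m^2)$. Together with $h(d)\le1/d$ and $|\phi_{i+1}-\phi_i|=O(1/m)$, this gives the first two bounds. For $i\in\mathcal I$ and large $B$,

$$g_i=\phi_i^2\sum_{d=1}^L2h(d)\sinh(\delta d/m).$$

The sum does not depend on $i$ and is at least $\delta(L-1)/(\pi m)$. Since $\phi_{i+1}^2-\phi_i^2\le-c/m$ on $\mathcal I$, the third bound follows.

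(c) We have $\sum_{d\text{ odd},\,0<d<k}1/\sin(\pi d/k)=\frac k\pi(\log k+O(1))$ and $\sum_{d=1}^Lh(d)=\frac1\pi\log L+O(1)$. These give the row sums. By the symmetry $d\mapsto k-d$, the weight between blocks is

$$m\sum_{d\text{ odd}}\frac{2(k-d)}{k\sin(\pi d/k)}=m\sum_{d\text{ odd}}\frac1{\sin(\pi d/k)}=\frac N\pi(\log k+O(1)).$$

The weight within blocks is at most $\frac N\pi(\log L+O(1))$. On $\mathcal I$ we have $\phi_i\phi_j\ge1-4\delta$, and $(1-4\delta-o(1))m$ indices $j$ satisfy $j,j+L\in\mathcal I$. Inner pairs therefore have weight at least $(1-8\delta-o(1))\frac N\pi\log L$. Finally, $\log L/(\log k+\log L)\to1-\gamma$. ∎

Below, $\langle\cdot,\cdot\rangle$ denotes the *real part* of the inner product of a complex Hilbert space $\mathcal H$. In particular, $\langle x,\mathrm iy\rangle=-\langle y,\mathrm ix\rangle$. Matrices act on tuples of vectors in the usual way, and inner products of tuples are summed over their entries.

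**Lemma 2 (The cost of variation within blocks).** For $z=(z_a)\in\mathcal H^N$, put

$$\Lambda=\frac1N\sum_a\|z_a\|^2,\quad \mu_b=\frac1m\sum_iz_{b,i},\quad D_b=\frac1m\sum_i\|z_{b,i}-\mu_b\|^2,\quad v_b=\mathrm i\sum_{b'}G_{bb'}\mu_{b'}.$$

Then

$$\frac{\langle z,\mathrm iWz\rangle}N\le\Lambda-\frac1k\sum_b\Big(\delta D_b+\frac12\|v_b-\mu_b\|^2\Big)+\frac2N\sum_{b,i}g_i\langle z_{b,i},\mathrm i\mu_b\rangle.\tag{3}$$

The last term is at most $2C_1\eta\Lambda$. In particular, $\|W\|\le1+o(1)$.

*Proof.* Since $\mathrm iG$ is unitary, $\|v\|=\|\mu\|$. The part between blocks therefore contributes

$$m\langle\mu,v\rangle=m\|\mu\|^2-\tfrac m2\|v-\mu\|^2,\qquad\text{where}\quad m\|\mu\|^2=N\Lambda-m\sum_bD_b.$$

With $y_i=z_{b,i}-\mu_b$, block $b$ contributes

$$\langle y,\mathrm iFy\rangle+2\sum_ig_i\langle z_{b,i},\mathrm i\mu_b\rangle,$$

and $\langle y,\mathrm iFy\rangle\le(1-\delta)mD_b$. Summing gives (3). The bound on the last term follows from Lemma 1(b) and Cauchy–Schwarz.

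Taking $\mathcal H=\mathbb C$ bounds the largest eigenvalue of $\mathrm iW$ by $1+2C_1\eta$. Its spectrum is symmetric because $W$ is real and antisymmetric. ∎

### A.4 Exact Minimizers of the Sigmoid Risk

In this subsection, $\psi(t)=\tanh(t/2)$, $k=2\lceil B\log B\rceil$ and $P=B+\sqrt B$. For odd $q\ge1$, let

$$\omega_q=\frac{\pi q}P,\qquad \nu_q=\frac{4\pi}{P\sinh(\pi\omega_q)},\qquad \mathbf e(t)=\big(\sqrt{\nu_q}\,e^{\mathrm i\omega_qt}\big)_q\in\mathcal H=\ell^2.$$

We have $\nu_q\le4/(\pi q)$ for all $q$, and $\nu_q\le Ce^{-\pi\omega_q}/P$ for $q\ge P$. Consequently,

$$\Lambda:=\|\mathbf e(t)\|^2=O(\log B),\qquad \sum_{q>k}\nu_q=o(1).$$

For fixed $q$, we have $\nu_q\to4/(\pi q)$. The quantities $M_2=\|\mathbf e'(t)\|^2$ and $M_4=\|\mathbf e''(t)\|^2$ do not depend on $t$. They are Riemann sums, and $M_j\to\int_0^\infty2\omega^j/\sinh(\pi\omega)\,d\omega\in(0,\infty)$. Define

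$$\tilde\psi(s-t)=\langle\mathbf e(s),\mathrm i\mathbf e(t)\rangle=\sum_q\nu_q\sin(\omega_q(s-t)),$$

$$U(s-t)=\tfrac12\|\mathbf e(s)-\mathbf e(t)\|^2=\sum_q\nu_q\big(1-\cos(\omega_q(s-t))\big).$$

**Lemma 3 (Fourier features of the sigmoid loss).**

(a) $|\tilde\psi|\le1$ everywhere. On $[-B,B]$, the function $\psi-\tilde\psi$ and its first two derivatives are $O(e^{-\sqrt B})$.

(b) $U(t)\ge c\min(t^2,1)$ for $|t|\le B$.

(c) Let $s,t\in[0,B]$, $v\in\mathcal H$ and $\lambda=\langle\mathbf e'(t),v\rangle$. Then

$$\langle\mathbf e(s)-\mathbf e(t),v\rangle-\lambda(s-t)\le-\big(1-C\|v-\mathbf e(t)\|-CB|\lambda|\big)U(s-t).$$

*Proof.* (a) Let $\xi$ be a standard logistic variable, with density $f$. Then $\psi(t)=\mathbb E\operatorname{sgn}(t-\xi)$ and $\mathbb Ee^{\mathrm i\omega\xi}=\pi\omega/\sinh(\pi\omega)$. The square wave $\operatorname{sq}(x)=\operatorname{sgn}\sin(\pi x/P)$ has the boundedly convergent series $\sum_{q\text{ odd}}\frac4{\pi q}\sin(\omega_qx)$. Hence $\tilde\psi(t)=\mathbb E\operatorname{sq}(t-\xi)$, and

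$$\psi(t)-\tilde\psi(t)=\int_{|x|\ge P}(\operatorname{sgn}x-\operatorname{sq}x)\,f(t-x)\,dx.$$

The claim follows because $f,f',f''$ are $O(e^{-|x|})$ and $P-B=\sqrt B$.

(b) For $|t|\le1$, keep only the terms with $\omega_q\le1$. They satisfy $\nu_q\ge c/P$ and $1-\cos(\omega_qt)\ge\omega_q^2t^2/3$, which gives $U(t)\ge ct^2$.

Next, $U'(t)=\sum_q\nu_q\omega_q\sin(\omega_qt)$, and the coefficients $\nu_q\omega_q$ decrease to zero. Summation by parts and (2) give $U'\ge0$ on $(0,P)$. This proves the bound for $1\le|t|\le B$.

(c) We have $\langle\mathbf e(s)-\mathbf e(t),\mathbf e(t)\rangle=-U(s-t)$ and $\langle\mathbf e'(t),\mathbf e(t)\rangle=0$. The left side therefore equals

$$-U(s-t)+\big\langle\mathbf e(s)-\mathbf e(t)-(s-t)\mathbf e'(t),\ v-\mathbf e(t)\big\rangle.$$

If $|s-t|\le1$, the inner product is at most $\frac12\sqrt{M_4}(s-t)^2\|v-\mathbf e(t)\|$. Otherwise, it is at most $\sqrt{2U(s-t)}\,\|v-\mathbf e(t)\|+B|\lambda|$. Part (b) gives the claim in both cases. ∎

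**Proof of Theorem 2.** Let $r$ be any maximizer of $S$ on $[0,B]^N$. Put $z_a=\mathbf e(r_a)$ and use the notation of Lemma 2. All estimates below are uniform over maximizers.

**Step 1: Almost all blocks are nearly constant.** Let $\tilde S$ be $S$ with $\tilde\psi$ in place of $\psi$, so that $2\tilde S(r)=\langle z,\mathrm iWz\rangle$. By Lemmas 1(c) and 3(a), $|S-\tilde S|=o(N)$ on $[0,B]^N$.

Consider the reward $r^\circ_{b,i}=Pb/k$. Its within-block terms vanish, so Lemma 1(a) gives

$$\frac{2\tilde S(r^\circ)}N\ge\sum_{q<k}\nu_q-\sum_{q>k}\nu_q=\Lambda-o(1).$$

Clipping $r^\circ$ at $B$ changes $O(N/\sqrt B)$ entries. It therefore changes $\tilde S$ by $O(N\log B/\sqrt B)=o(N)$. By optimality of $r$, we get $2\tilde S(r)/N\ge\Lambda-o(1)$. Since $\eta\Lambda=o(1)$, Lemma 2 now yields

$$\frac1N\sum_{b,i}\|z_{b,i}-v_b\|^2=\frac1k\sum_b\big(D_b+\|v_b-\mu_b\|^2\big)=o(1).\tag{4}$$

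**Step 2: Few rewards are near the endpoints.** Write $x[q]$ for the $q$th coordinate of $x\in\mathcal H$, and fix an odd $q$. Antisymmetry of $G$ gives

$$\frac1k\sum_bv_b[q]\,\mu_b[1]+\frac1k\sum_b\mu_b[q]\,v_b[1]=0.$$

There is no complex conjugation in this identity. By (4), each of the two averages equals $\frac1N\sum_az_a[q]z_a[1]+o(1)$. Since $\nu_q\nu_1$ has a positive limit, taking $q=2j-1$ gives

$$\frac1N\sum_ae^{2\pi\mathrm ijr_a/P}\to0\qquad\text{for each fixed }j\ge1.$$

By Weyl's criterion, the empirical distribution of $r_a/P$ converges to the uniform distribution on $\mathbb R/\mathbb Z$. In particular,

$$\#\{a:r_a\notin[\sqrt B,B-\sqrt B]\}=o(N).\tag{5}$$

By (4), (5) and Markov's inequality, there is $\epsilon_B\to0$ such that all but $o(k)$ blocks $b$ contain an action whose reward $t_0$ satisfies

$$t_0\in[\sqrt B,B-\sqrt B],\qquad\|v_b-\mathbf e(t_0)\|\le\epsilon_B.$$

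Call these blocks *good*.

**Step 3: A good block has a reversed stationary point.** Fix a good block $b$ with its $t_0$, and hold the rewards of all other blocks at their values under $r$. As a function of the rewards $x\in[0,B]^m$ in block $b$, the objective $S$ is a constant plus

$$Q(x)=\sum_i\Phi(x_i)+\sum_{i>j}F_{ij}\psi(x_i-x_j),\qquad \Phi(t)=\sum_{b',j}\frac{G_{bb'}}m\psi(t-r_{b',j}).$$

Neither $\Phi$ nor $v_b$ depends on the rewards in block $b$, since $G_{bb}=0$. Replacing $\psi$ by $\tilde\psi$ turns $\Phi(t)$ into

$$\langle\mathbf e(t),v_b\rangle=\Lambda-U(t-t_0)+\langle\mathbf e(t),v_b-\mathbf e(t_0)\rangle.$$

By Lemma 3(a), it follows that $\Phi'(t_0)=o(1)$ and $\Phi''(t)=-U''(t-t_0)+o(1)$ on $[0,B]$. Also, $U''(t)\ge M_2-M_4t^2/2$. Hence there is a constant $c_1\in(0,1)$ such that $\Phi''\le-c_1$ on $J=[t_0-c_1,t_0+c_1]$.

Let $\Gamma$ be the inverse of $-\Phi'$ on $J$. It is strictly increasing and $1/c_1$-Lipschitz. Its domain contains $[-c_1^2/2,c_1^2/2]$, and $\Gamma(0)=t_0+o(1)$. A point $x\in J^m$ is stationary for $Q$ if

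$$x_i=\Gamma(\tau_i(x))\ \text{ for all }i,\qquad\text{where}\quad\tau_i(x)=\sum_jF_{ij}\psi'(x_i-x_j).$$

We solve these equations in the compact convex set

$$\mathcal K=\{x\in J^m:\ |x_{i+1}-x_i|\le C_1\eta/(c_1m)\text{ for all }i\}.$$

Put $\kappa(t)=\psi'(t)-\frac12=-\frac12\tanh^2(t/2)$, so that $|\kappa(t)|\le t^2$ and $|\kappa'(t)|\le|t|$. Extend $x\in\mathcal K$ to all integer indices by repeating its first and last entries. Then $\tau_i=g_i/2+u_i$, where

$$u_i=\sum_{0<|d|\le L}\phi_i\phi_{i-d}\,h(d)\,\kappa(x_i-x_{i-d}).$$

The argument of $\kappa$ is $O(\eta|d|/m)$. When $i$ increases by one, this argument changes by $O(\eta/m)$, and $\phi_i\phi_{i-d}$ changes by $O(1/m)$. Therefore

$$|u_i|\le C\sum_{d=1}^L\frac1d\cdot\frac{\eta^2d^2}{m^2}=O(\eta^4),$$

$$|u_{i+1}-u_i|\le C\sum_{d=1}^L\frac1d\Big(\frac{\eta^2d^2}{m^3}+\frac{\eta^2d}{m^2}\Big)=O(\eta^3/m).$$

For large $B$, Lemma 1(b) now gives $|\tau_i|\le C_1\eta$ and $|\tau_{i+1}-\tau_i|\le C_1\eta/m$. It also gives $\tau_{i+1}<\tau_i$ whenever $i,i+1\in\mathcal I$.

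The continuous map $x\mapsto(\Gamma(\tau_i(x)))_i$ thus sends $\mathcal K$ into itself. By Brouwer's theorem, it has a fixed point $x^*$. This point is stationary for $Q$, satisfies $\max_i|x_i^*-t_0|=o(1)$, and is **strictly decreasing on $\mathcal I$**.

**Step 4: This point is the unique global optimum of the block.** Put $v_i^*=v_b+\mathrm i\sum_jF_{ij}\mathbf e(x_j^*)$. Since

$$\Big\|\sum_jF_{ij}\mathbf e(x_j^*)\Big\|\le|g_i|\sqrt\Lambda+\sqrt{M_2}\sum_j|F_{ij}|\,|x_j^*-x_i^*|=O(\eta\sqrt\Lambda+\eta^2),$$

we have $\max_i\|v_i^*-\mathbf e(x_i^*)\|=o(1)$.

Write $Q=\tilde Q+E$, where $\tilde Q$ uses $\tilde\psi$ in place of $\psi$. By Lemmas 1(c) and 3(a), the partial derivatives of $E$ and the absolute row sums of its Hessian are at most $\theta=O(e^{-\sqrt B}\log B)$ on $[0,B]^m$. Stationarity of $x^*$ gives

$$\lambda_i:=\langle\mathbf e'(x_i^*),v_i^*\rangle=\partial_i\tilde Q(x^*)=-\partial_iE(x^*),\qquad|\lambda_i|\le\theta.$$

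Take any $x\in[0,B]^m$, and put $d_i=x_i-x_i^*$ and $y_i=\mathbf e(x_i)-\mathbf e(x_i^*)$. Expanding the quadratic form and using $\|F\|\le1-\delta$, we obtain

$$\tilde Q(x)-\tilde Q(x^*)=\sum_i\langle y_i,v_i^*\rangle+\tfrac12\langle y,\mathrm iFy\rangle\le\sum_i\big(\langle y_i,v_i^*\rangle+(1-\delta)U(d_i)\big).$$

Taylor's theorem gives

$$E(x)-E(x^*)\le\sum_i(-\lambda_id_i+\theta d_i^2).$$

By Lemma 3(c), $\langle y_i,v_i^*\rangle-\lambda_id_i\le-(1-o(1))U(d_i)$. By Lemma 3(b), $\theta d_i^2\le C\theta B^2U(d_i)$, and $\theta B^2=o(1)$. Adding these bounds yields

$$Q(x)-Q(x^*)\le-(\delta-o(1))\sum_iU(d_i).$$

For large $B$, the right side is negative unless $x=x^*$. Since $r$ maximizes $S$, its restriction to block $b$ must equal $x^*$.

Thus $r$ reverses every inner pair in every good block. All blocks have the same inner weight, so Lemma 1(c) gives

$$\mathrm{Rev}(r)\ge1-\gamma-8\delta-o(1).\tag{6}$$

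**Step 5: Policy and coverage.** Add $K=\lceil\delta N\rceil$ disjoint pairs of new actions, all worse than the old actions. Give each new pair $W$-weight one. For large $B$, the total number of actions satisfies $n\le2N\le B^{1/\gamma}$, and the $2K$ new actions are among the worst $\alpha n$.

The objective separates between old and new actions, and the added weight is an $o(1)$ fraction of the total. Hence (5) still holds for the old actions, and (6) still holds. Since $\psi$ is strictly increasing, every maximizer assigns reward $B$ to the better action of each new pair. With a uniform reference policy, (5) gives

$$\frac{\pi_r(\text{old actions})}{\pi_r(\text{new actions})}\le\frac{o(N)e^{B/\beta}+Ne^{(B-\sqrt B)/\beta}}{Ke^{B/\beta}}=o(1).$$

Now fix a large $B$. The set of rewards with $\mathrm{Rev}(r)>1-\gamma-9\delta$ and $\pi_r(\text{new actions})>1-\alpha$ is relatively open in $[0,B]^n$ and contains every maximizer. On its compact complement, $V$ stays a positive distance below its maximum.

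Replace $w$ by $(1-\zeta)w+\zeta w_{\rm unif}$, where $w_{\rm unif}$ is uniform over the pairs $a>a'$. This changes $V$ by at most $2\zeta$ and $\mathrm{Rev}$ by at most $\zeta$. For sufficiently small $\zeta\in(0,\delta)$, every maximizer remains in the open set. The weights are now positive, and both claims follow because $10\delta=\alpha$. ∎

### A.5 Ramp Loss and General Admissible Losses

We use a discrete version of the features. For an even integer $K$ and odd $q\in(0,K)$, put

$$\theta_q=\frac{\pi q}K,\qquad\nu_q=\frac2K\cot\frac{\theta_q}2,\qquad\mathbf e_K(x)=\big(\sqrt{\nu_q}\,e^{\mathrm i\theta_qx}\big)_q.$$

Then $\Lambda_K:=\|\mathbf e_K(x)\|^2=\frac2\pi\log K+O(1)$. For $0<q<K$, the sum $\sum_{d=1}^{K-1}\sin(\pi qd/K)$ equals $\cot(\pi q/(2K))$ if $q$ is odd and zero if $q$ is even. Inverting the discrete sine transform gives

$$\langle\mathbf e_K(x),\mathrm i\mathbf e_K(y)\rangle=\operatorname{sgn}(x-y)\qquad\text{for integers with }|x-y|<K.\tag{7}$$

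Let $U_K(x-y)=\frac12\|\mathbf e_K(x)-\mathbf e_K(y)\|^2$. For $0\le d\le K-2$,

$$U_K(d+1)-U_K(d)=\frac2K\sum_q\big(\sin((d+1)\theta_q)+\sin(d\theta_q)\big).$$

By (2), this is nonnegative, and at $d=0$ it equals $2/(K\sin(\pi/K))$. Hence $U_K(d)\ge2/\pi$ for all integers $0<|d|<K$.

**Proof of Theorem 3, part 1.** Take $k=K=B+1$ in App. A.3. First let $r$ take values in $\{0,\dots,B\}$, and put $z_a=\mathbf e_k(r_a)$. For the ramp loss, $\psi=\operatorname{sgn}$ on the integers, so $2S(r)=\langle z,\mathrm iWz\rangle$ by (7). Moreover, $D_b=m^{-2}\sum_{i,j}U_k(r_{b,i}-r_{b,j})$, so

$$\frac2m\sum_ig_i\langle z_{b,i},\mathrm i\mu_b\rangle=\frac2{m^2}\sum_{i,j}g_i\operatorname{sgn}(r_{b,i}-r_{b,j})\le\pi C_1\eta D_b.$$

Lemma 2 gives

$$\frac{2S(r)}N\le\Lambda_k-\frac{\delta-\pi C_1\eta}{k}\sum_bD_b.$$

The reward $r_{b,i}=b$ attains $2S/N=\Lambda_k$ by Lemma 1(a). For large $B$, every maximizer among integer rewards is therefore constant on every block. There are finitely many integer rewards, so this remains true after we mix in a sufficiently small uniform weight.

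Now let $r\in[0,B]^N$, and let $u$ be uniform on $[0,1)$. The reward $\lfloor r+u\rfloor$ takes values in $\{0,\dots,B\}$, and

$$\mathbb E_u\operatorname{sgn}(\lfloor s+u\rfloor-\lfloor t+u\rfloor)=\psi(s-t).$$

Hence $V(r)=\mathbb E_uV(\lfloor r+u\rfloor)$. If $r$ is a maximizer, almost every rounding of it is a maximizer among integer rewards, and so is constant on blocks. Two distinct rewards round differently with positive probability, so $r$ itself is constant on blocks. Lemma 1(c) completes the proof. ∎

**Proof of Theorem 3, part 2.** Take $k=2\lceil B/2\rceil$. Let $\xi$ have distribution function $1-\ell$, so that $\psi(t)=\mathbb E\operatorname{sgn}(t-\xi)$. Put $T=\log B$ and $K=2\lceil TB\rceil+2$.

Let $s,t\in[0,B]$ and $|\xi|\le B$. The integer $\lfloor Ts\rfloor-\lfloor T(t+\xi)\rfloor$ has absolute value less than $K$. It has the sign of $s-t-\xi$ unless $|s-t-\xi|<1/T$. A continuous distribution function is uniformly continuous, so (7) gives, uniformly in $s$ and $t$,

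$$\psi(s-t)=\mathbb E\Big[\mathbf 1\{|\xi|\le B\}\big\langle\mathbf e_K(\lfloor Ts\rfloor),\,\mathrm i\mathbf e_K(\lfloor T(t+\xi)\rfloor)\big\rangle\Big]+o(1).$$

By Lemmas 1(c) and 2, every $r\in[0,B]^N$ therefore satisfies

$$S(r)\le\tfrac12\|W\|N\Lambda_K+o(N\log B)\le(1+o(1))\frac N\pi\log B.$$

Now take $r_{b,i}=B(b+1)/k-i/(mB)$. This reward lies in $[0,B]^N$ and reverses every pair within a block. Those pairs have $|\psi(\Delta)|\le\psi(1/B)=o(1)$. Pairs whose blocks satisfy $0<b-b'\le\log B$ have total weight $O(N\log\log B)$. Every other pair has $\psi(\Delta)=1-o(1)$.

By Lemma 1(c), $S(r)\ge(1-o(1))\frac N\pi\log B$. The total weight has order $N\log B$, so $V(r)\ge V_B^*-o(1)$. The same lemma gives $\mathrm{Rev}(r)\ge1-\gamma-8\delta-o(1)$. Mixing in a uniform weight of total mass $o(1)$ makes the weights positive and preserves both bounds. ∎
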